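# THE EXACT CONDITION ON THE INNOVATIONS FOR ASYMPTOTICALLY EFFICIENT SELECTION OF AN AUTOREGRESSIVE ORDER BY AIC

Claude

*Autonomous unpublished manuscript*

Autoregressions of orders $k\le K_n$, where $K_n\to\infty$ and $K_n=o(n^{1/2})$, are fitted by least squares to $n$ observations of a causal autoregressive process of infinite order with absolutely summable coefficients. The innovations are i.i.d. and nondegenerate with mean 0, and $V(y)=E(e^2;|e|\le y)$. Shibata (1980) proved that AIC, FPE and his criterion $S_n$ are asymptotically efficient when the innovations are normal. We prove that each of them is efficient for all such coefficient sequences if and only if $V(y^2)/V(y)\to1$. In particular, a finite variance is sufficient. Leave-one-out cross-validation is efficient under the weaker condition $V(2y)/V(y)\to1$. An example with Student innovations on two degrees of freedom separates the two methods by a power of $n$.

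*AMS subject classifications.* Primary 62M10; secondary 62M20, 60F05.
*Key words and phrases.* Autoregression, model selection, efficiency, infinite variance, cross-validation.

**1. Introduction.** Shibata (1980) found an asymptotic lower bound for the prediction loss of a fitted autoregression whose order is chosen from the data. He showed that the FPE and AIC methods of Akaike (1970, 1974) attain it for Gaussian processes of infinite order. Normality was removed by Karagrigoriou (1997) and by Lee and Karagrigoriou (2001); the fourth moment in the latter paper is the weakest moment requirement known to us. Ing and Wei (2005) treated prediction of the observed series itself. Jirak and Köstenberger (2024) obtained oracle inequalities for weakly dependent nonlinear processes with more than eight moments. All these conditions are sufficient ones, and all exclude heavy tails.

For infinite variance, Davis and Resnick (1985) derived limit laws for sample correlations, and Knight (1989) proved that AIC is consistent for a finite order autoregression whose innovations are attracted to a nonnormal stable law. These results do not concern efficiency at infinite order.

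We determine the innovation laws with mean 0 for which Shibata's theorem is true, keeping his assumptions on the coefficients and on $K_n$. They are the laws with $V(y^2)/V(y)\to1$. This class contains every law with finite variance and some with infinite variance, and it is strictly smaller than the domain of attraction of the normal law.

Section 2 fixes the notation. In Section 3 we find a random equivalent of the loss, valid throughout the domain of attraction of the normal law. Section 4 proves the sufficiency of the condition, and the efficiency of cross-validation on that whole domain. Cross-validation is often asymptotically equivalent to AIC (Stone (1977)). The separation found here resembles the one that Andrews (1991) found in heteroskedastic regression, although our innovations are identically distributed. Necessity is proved in Section 5.

**2. Estimates, loss and criteria.** Let
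$$x_t+a_1x_{t-1}+a_2x_{t-2}+\cdots=e_t,\qquad A(z)=1+\textstyle\sum_{j\ge1}a_jz^j,$$
and write $e$ for a generic innovation.

*Assumptions.*

(A.1) The $e_t$ are i.i.d., $E|e|<\infty$, $Ee=0$ and $P(e\ne0)>0$.

(A.2) $\sum|a_j|<\infty$, and $A$ has no zero in $|z|\le1$.

(A.3) $K=K_n\to\infty$ and $K_n/n^{1/2}\to0$.

(A.4) Infinitely many $a_j$ are nonzero.

We also use two conditions on $V(y)=E(e^2;|e|\le y)$, as $y\to\infty$:

(B.1) $V(2y)/V(y)\to1$.

(B.2) $V(y^2)/V(y)\to1$.

Finite variance implies (B.2), and (B.2) implies (B.1), which characterizes the domain of attraction of the normal law. A tail $P(|e|>y)\sim1/(y^2\log y)$ gives infinite variance and satisfies (B.2). A tail $P(|e|>y)\sim y^{-2}$ satisfies (B.1) but not (B.2).

By Wiener's theorem $1/A(z)=\sum b_jz^j$ with $\sum|b_j|<\infty$, and we take $x_t=\sum_{j\ge0}b_je_{t-j}$. Put $b_j=0$ for $j<0$, $r_l=\sum_jb_jb_{j+l}$ and $R=(r_{i-j})_{i,j\ge1}$. The eigenvalues of the $k\times k$ sections $R(k)$ are bounded and bounded away from 0. Let $a(k)$ be the projection of $a$ on the first $k$ coordinates in the norm $\|\alpha\|_R=(\alpha'R\alpha)^{1/2}$, and let $\beta_k=\|a(k)-a\|_R^2$. Baxter's (1962) inequality states that, under (A.2),
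$$\textstyle\sum_{j\le k}|a_j(k)-a_j|\le C\sum_{j>k}|a_j|\quad\text{for all large }k.\tag{2.1}$$

Put $N=n-K$, $T=\{K+1,\dots,n\}$ and $X_t(k)=(x_{t-1},\dots,x_{t-k})'$. Let $\hat a(k)$ minimize $\sum_{t\in T}(x_t+\alpha'X_t(k))^2$. Denote the residuals by $\hat e_t(k)$, their sum of squares by $\mathrm{RSS}(k)$, and the diagonal entries of the hat matrix by $H_t(k)$. Quantities left undefined by a singular design may be defined arbitrarily. The loss and its classical approximation are
$$\ell_n(k)=\|\hat a(k)-a\|_R^2,\qquad L_n(k)=\beta_k+k/N,$$
and $k_n^*$ minimizes $L_n$ over $1\le k\le K$.

If the fitted predictor is applied to an independent copy of the process, its error is the new innovation plus a linear combination of past innovations. The squared coefficients of this combination add up to $\ell_n(k)$. Thus $\ell_n$ is meaningful without a variance, and it is Shibata's loss divided by $Ee^2$ when the variance is finite.

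DEFINITION 2.1. A selection $\tilde k\in\{1,\dots,K\}$ is *asymptotically efficient* if $\ell_n(\tilde k)/\min_{k\le K}\ell_n(k)\to1$ in probability.

Let $\hat k$ minimize over $1\le k\le K$ a criterion
$$S_n(k)=(1+\rho_n(k))\,\mathrm{RSS}(k),\qquad\max_{k\le K}|n\rho_n(k)/(2k)-1|\to0,\tag{2.2}$$
with $\rho_n$ nonrandom. Shibata's criterion, FPE and AIC correspond to $\rho_n(k)=2k/N$, $2k/(n-k)$ and $\exp(2k/n)-1$. Let $\hat k_{\rm CV}$ minimize the sum of squared errors obtained by deleting one regression equation at a time:
$$\mathrm{CV}_n(k)=\textstyle\sum_{t\in T}\hat e_t(k)^2/(1-H_t(k))^2 .$$

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_q$ for the norm of $\ell^q$. The sign $\lesssim$ means inequality up to a constant depending only on $a$ and the law of $e$. Terms $o_p$ and $O_p$ that involve $k$ are uniform in $1\le k\le K$.

It is convenient to orthonormalize the regressors. For $\gamma\in\ell^1$ put $\gamma[t]=\sum_{j\ge1}\gamma_je_{t-j}$. With $\psi_h=(b_{j-h})_{j\ge1}$ and $f=-\sum a_h\psi_h$ we have $x_{t-h}=\psi_h[t]$, $x_t=e_t+f[t]$ and $\langle\psi_h,\psi_i\rangle=r_{h-i}$. The Gram–Schmidt process in $\ell^2$ gives
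$$\varphi_h=(1+\beta_{h-1})^{-1/2}\Big(\psi_h+\sum_{i<h}a_i(h-1)\psi_{h-i}\Big).\tag{2.3}$$
By (2.1) the absolute sum of the coefficients in (2.3) is bounded, so $\|\varphi_h\|_1\lesssim1$. Put $z_t(k)=(\varphi_1[t],\dots,\varphi_k[t])'$ and $\theta_h=\langle f,\varphi_h\rangle$. Then $\beta_k=\sum_{h>k}\theta_h^2$ and
$$\|z_t(k)\|^2=X_t(k)'R(k)^{-1}X_t(k)\asymp\|X_t(k)\|^2 .$$
The remainder $g=f-\sum_{h\le K}\theta_h\varphi_h=\sum_h(a_h(K)-a_h)\psi_h$ satisfies
$$\|g\|_2^2=\beta_K,\qquad\|g\|_1\to0,\qquad\langle g,\psi_h\rangle=0\quad(h\le K).\tag{2.4}$$

Let $Z$ have rows $z_t(K)'$, $t\in T$, and put $\mathbf e=(e_t)_{t\in T}$ and $\mathbf u=(g[t])_{t\in T}$. The response vector is $Z\theta+\mathbf e+\mathbf u$, where $\theta=(\theta_1,\dots,\theta_K)'$. For a possibly random $s>0$ define
$$G=Z'Z/s,\qquad\xi=Z'\mathbf e/s,\qquad\zeta=Z'\mathbf u/s,\qquad F(k)=\beta_k+\|\xi^{(k)}\|^2 .$$
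The superscript $(k)$ replaces the coordinates beyond the $k$th by 0. Below, "const" denotes a random quantity that does not depend on $k$.

LEMMA 2.1. *Suppose that $\eta=\|G-I\|\le1/2$, and put $\omega(k)=\eta F(k)+\|\zeta\|F(k)^{1/2}+\|\zeta\|^2$. Then, with absolute constants in the $O$ terms,*
$$\ell_n(k)=F(k)+O(\omega(k)),\tag{2.5}$$
$$\mathrm{RSS}(k)/s=\mathrm{const}+\beta_k-\|\xi^{(k)}\|^2+2\sum_{k<h\le K}\theta_h\xi_h+O(\omega(k)),\tag{2.6}$$
$$\big|\mathrm{RSS}(k)^{1/2}-\|\mathbf e\|\big|\le\|\mathbf u\|+(2s\ell_n(k))^{1/2}.\tag{2.7}$$

PROOF. Write the fitted vector of order $k$ as $Z(\theta+\Delta_k)$. Then $\ell_n(k)=\beta_K+\|\Delta_k\|^2$, and the residual vector is $\mathbf e+\mathbf u-Z\Delta_k$. This gives (2.7). The coordinates of $\Delta_k$ beyond the $k$th are the $-\theta_h$. By the normal equations, the first $k$ coordinates are obtained by applying the inverse of the $k\times k$ section of $G$ to those of $\xi+\zeta+(G-I)(\theta-\theta^{(k)})$. Hence
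$$\Delta_k^{(k)}=\xi^{(k)}+O(\eta F(k)^{1/2}+\|\zeta\|),$$
which proves (2.5). Substitution in $\mathrm{RSS}(k)/s=\|\mathbf e+\mathbf u\|^2/s-2\Delta_k'(\xi+\zeta)+\Delta_k'G\Delta_k$ proves (2.6). ∎

**3. Asymptotic behaviour of the loss.** *Throughout Sections 3 and 4 we assume* (A.1)–(A.4) *and* (B.1), *and $p=3/2$.*

Choose $c_n\to\infty$ with $c_n^2\sim nV(c_n)$. Then $c_n=n^{1/2+o(1)}$, and Karamata's theorem (Feller (1971), Section VIII.9) gives
$$nE(|e|^q;|e|>c_n)=o(c_n^q)\quad(0\le q<2),\qquad nE(e^4;|e|\le c_n)=o(c_n^4).\tag{3.1}$$

The truncated second moment $V_2(y)=E\{e_1^2V(y/|e_1|)\}$ of the product $e_1e_2$ is also slowly varying (Maller (1981)). Indeed, $V(y)\lesssim V_2(y)$ for large $y$. If $V(2y)\le(1+\varepsilon)V(y)$ for $y\ge y_0$, then
$$V_2(2y)-V_2(y)\le\varepsilon V_2(y)+4y^2P(|e|>y/y_0),$$
and the last term is $o(V(y))$.

Choose $d_n\to\infty$ with $d_n^2\sim nV_2(d_n)$. Since $V\lesssim V_2$, Potter's bounds (Bingham, Goldie and Teugels (1987), Theorem 1.5.6) give $c_n\lesssim d_n$. Also $V_2(d_n)\le V(c_n)^2+2d_n^2P(|e|>c_n)$, so that (3.1) gives
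$$\nu:=d_n^2/c_n^4=O(1/n).$$
Truncating at $c_n$ or $d_n$ and using the subadditivity of $y^{p/2}$, we obtain
$$E\Big(\sum_{t\le n}e_t^2\Big)^{p/2}\lesssim c_n^p,\qquad E\Big(\sum_{t\le n}(e_te_t')^2\Big)^{p/2}\lesssim d_n^p,\tag{3.2}$$
where $\{e_t'\}$ is an independent copy of $\{e_t\}$.

We take $s=c_n^2$ and decompose $\|\xi^{(k)}\|^2=D(k)+2U(k)$, where
$$D(k)=c_n^{-4}\sum_{t\in T}e_t^2\|z_t(k)\|^2,\qquad U(k)=c_n^{-4}\sum_{t,t'\in T,\ t<t'}e_te_{t'}\,z_t(k)'z_{t'}(k).$$
Put
$$\tilde L_n(k)=\beta_k+D(k),\qquad\Lambda(k)=\beta_k+\nu k^{9/10}.$$
We shall show that $\tilde L_n$ is equivalent to the loss, and that the errors are small compared with $\Lambda$.

The first lemma collects two standard devices, decoupling (de la Peña and Giné (1999)) and the dyadic argument of Rademacher and Menshov.

LEMMA 3.1. (i) *Let $q=2$ or $4$. Let $w(t_1,\dots,t_q)$ be absolutely summable vectors in a Euclidean space, vanishing unless the $t_i$ are distinct. If $e^{(1)},\dots,e^{(q)}$ are independent copies of the innovation sequence, then*
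$$E\Big\|\sum w\,e_{t_1}\cdots e_{t_q}\Big\|^p\lesssim E\Big\{\sum\|w\|^2\big(e^{(1)}_{t_1}\cdots e^{(q)}_{t_q}\big)^2\Big\}^{p/2}.$$

(ii) *If $E|\sum_{h\in J}Y_h|^p\le\sum_{h\in J}w_h$ for every subinterval $J$ of a finite interval $I$, then*
$$E\max_J\Big|\sum_{h\in J}Y_h\Big|\lesssim\log(2|I|)\Big(\sum_{h\in I}w_h\Big)^{1/p}.$$

PROOF. (i) Colour the integers independently and uniformly with $q$ colours. The sum is $q^q$ times the average, over colourings, of the subsum in which each $t_i$ has colour $i$. By Jensen's inequality it suffices to bound such a subsum, and there $e_{t_i}$ may be replaced by $e^{(i)}_{t_i}$. Symmetrize each sequence with random signs, at the cost of a factor $2^p$ each. Bound the $p$th moment over the signs by the second moment to the power $p/2$, and restore the omitted nonnegative terms.

(ii) Every $J$ is a disjoint union of dyadic intervals, at most two of each length. For one length, bound the maximum by the $\ell^p$ norm. ∎

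By (i), (3.2) and subadditivity, for any integer $i$, any $\gamma\in\ell^1$ and any unit vectors $v_t$,
$$E\Big\|\sum_{t\in T}\sum_{j\ne i}\gamma_je_{t-j}e_{t-i}v_t\Big\|^p\lesssim d_n^p\|\gamma\|_p^p.\tag{3.3}$$

LEMMA 3.2. *In probability, $\|G-I\|\to0$, $\max_{t\in T}\|z_t(K)\|/c_n\to0$, $\|\mathbf e\|/c_n\to1$ and $\|\mathbf u\|/c_n\to0$.*

PROOF. Let $e_t^\circ$ be $e_t1(|e_t|\le c_n)$ minus its mean, and let $e_t^\bullet=e_t-e_t^\circ$. Then $\operatorname{Var}e^\circ\sim V(c_n)$ and $E|e^\bullet|=o(c_n/n)$. Split the matrix $X$ with rows $X_t(K)'$ accordingly as $X^\circ+X^\bullet$. A matrix $(e^\bullet_{t-l-h})_{t,h}$ is a linear combination of partial permutation matrices, so
$$E\|X^\bullet\|\le\|b\|_1\,nE|e^\bullet|=o(c_n).$$

Consider the sums of $(e_t^\circ)^2-\operatorname{Var}e^\circ$ over the subintervals of a given interval of $n$ integers. By Doob's inequality and (3.1), their largest modulus has mean $o(c_n^2)$.

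Now $X^{\circ\prime}X^\circ-N(\operatorname{Var}e^\circ)R(K)=\sum_{l,l'}b_lb_{l'}\Gamma^{l,l'}$, where $\Gamma^{l,l'}_{h,h'}$ is $\sum_{t\in T}e^\circ_{t-l-h}e^\circ_{t-l'-h'}$ minus its mean. The entries with $l+h=l'+h'$ lie on one diagonal and are sums of the kind just considered. Each other entry has variance $O(c_n^4/n)$. Using the Frobenius norm for the latter entries, we get
$$E\|\Gamma^{l,l'}\|\lesssim o(c_n^2)+Kc_n^2/n^{1/2}=o(c_n^2)$$
uniformly in $l,l'$. Hence $\|X'X/c_n^2-R(K)\|\to0$ in probability, which gives the first assertion.

Next,
$$\max_t\|X_t(K)\|\le\|X^\bullet\|+\sum_l|b_l|\max_t\Big\{\sum_{h\le K}(e^\circ_{t-l-h})^2\Big\}^{1/2}.$$
The mean of the right side is $o(c_n)$, by the same maximal bound and $KV(c_n)=o(c_n^2)$. The same splitting gives the third assertion. Finally, $E\|\mathbf u\|\lesssim\|g\|_1c_n=o(c_n)$ by (3.2) and (2.4). ∎

The next two proofs must control large innovations in the remote past. For $r\in\mathbb Z$ put $\tau_r=\sum_{-r\le l\le n-r}|b_l|$. Then $\tau_r\lesssim1$, $\sum_r\tau_r\lesssim n$, and $\tau_r\ge1$ for $r\in T$.

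LEMMA 3.3. *Both $\|\zeta\|^2$ and $c_n^{-4}\sum_{t\in T}g[t]^2\|z_t(K)\|^2$ are $o_p(\beta_K+\nu)$.*

PROOF. It suffices to show that, for nonrandom unit vectors $v_t$,
$$\Big\|\Big(\sum_{t\in T}g[t]\,x_{t-h}v_t\Big)_{h\le K}\Big\|=o_p\big(c_n^2(\beta_K+\nu)^{1/2}\big).$$
Equal $v_t$ give the first assertion, and orthonormal $v_t$ give the second.

Expand $g[t]x_{t-h}=\sum_{j,l}g_jb_le_{t-j}e_{t-h-l}$. By (3.3) and Minkowski's inequality in $l$, the terms with $j\ne h+l$ contribute $O_p(K^{2/3}d_n\|g\|_p)$. Since $\|g\|_p\le\|g\|_1^{1/3}\|g\|_2^{2/3}\lesssim\beta_K^{1/3}$, this is
$$O_p\big(c_n^2(K^2\nu)^{1/3}(\beta_K+\nu)^{1/2}\big),$$
and $K^2\nu\to0$.

The remaining terms form $\sum_re_r^2w_r$, where $w_r=(\sum_{t\in T}g_{t-r}b_{t-r-h}v_t)_{h\le K}$ and $g_j=0$ for $j\le0$. By (2.4), $\sum_rw_r=0$. By Young's inequality, $\|w_r\|\le\gamma_r\tau_r$, where $\gamma_r^2=\sum_{t\in T}g_{t-r}^2$, so that $\sum_r\gamma_r^2=N\beta_K$. Therefore (3.1) gives
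$$E\Big\|\sum_re_r^21(|e_r|\le c_n)w_r\Big\|^2\le E(e^4;|e|\le c_n)\sum_r\gamma_r^2\tau_r^2=o(c_n^4\beta_K).$$
Subadditivity, Hölder's inequality and (3.1) give
$$E\Big\|\sum_re_r^21(|e_r|>c_n)w_r\Big\|^{2/3}\le E(|e|^{4/3};|e|>c_n)\Big(\sum_r\gamma_r^2\Big)^{1/3}\Big(\sum_r\tau_r\Big)^{2/3}=o(c_n^{4/3}\beta_K^{1/3}).$$
Both parts are thus $o_p(c_n^2\beta_K^{1/2})$. ∎

LEMMA 3.4. $U(k)=O_p(\nu k^{3/4})$.

PROOF. For an interval $J\subset[1,K]$ let $\Pi=\sum_{h\in J}\varphi_h\varphi_h'$. This is a projection, so $|\Pi_{ij}|\le1$. Hence
$$\textstyle\sum_{i,j}|\Pi_{ij}|^p\le\sum_{i,j}|\Pi_{ij}|\le\sum_{h\in J}\|\varphi_h\|_1^2\lesssim|J|.\tag{3.4}$$
Consider
$$\sum_{t,t'\in T,\ t<t'}\ \sum_{i,j\ge1}\Pi_{ij}\,e_te_{t-i}e_{t'}e_{t'-j}.$$
This expression is additive in $J$ and equals $c_n^4U(k)$ for $J=[1,k]$.

First take the terms with four distinct indices. Their square function in Lemma 3.1(i) is at most $\sum\Pi_{ij}^2B_iB_j'$, where $B_i$ and $B_j'$ are independent sums of $N$ copies of $(e_1e_2)^2$. By (3.2) and (3.4), the $p$th moment of these terms is $O(|J|d_n^{2p})$. By Lemma 3.1(ii), their largest modulus over $J=[1,k]$, $k\le m$, has mean $O(d_n^2m^{2/3}\log2m)$. Summing over $m=1,2,4,\dots$ with weights $m^{-3/4}$ shows that they contribute $O_p(d_n^2k^{3/4})$.

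In every other term, either $t'-j=t$ or $t'-j=t-i$. These terms form $\sum_re_r^2Q_r(J)$, with
$$Q_r(J)=1(r\in T)\sum_{t'\in T,\ t'>r}\ \sum_{i\ge1}\Pi_{i,t'-r}\,e_{r-i}e_{t'}+\sum_{t,t'\in T,\ r<t<t'}\Pi_{t-r,t'-r}\,e_te_{t'} .$$
Note that $Q_r(J)$ does not involve $e_r$. We claim that $E|Q_r(J)|^p\lesssim|J|\tau_r^{2p}$. By Lemma 3.1(i) it suffices to bound the sum of the $p$th powers of the coefficients.

For $r\in T$ the claim follows from (3.4). For $r\notin T$ only the second sum occurs. By (2.3), $\sum_{t\in T}|\varphi_{h,t-r}|\lesssim\tau_r$, so its coefficients have absolute sum $O(|J|\tau_r^2)$. Each coefficient is $O(\tau_r^2)$ by the Schwarz inequality, because for $t\in T$
$$\textstyle\sum_{h\le K}\varphi_{h,t-r}^2\lesssim\sum_{h\le K}b_{t-r-h}^2\le\tau_r^2 .$$
This proves the claim.

As before, $Q_r^*=\max_kk^{-3/4}|Q_r([1,k])|$ satisfies $EQ_r^*\lesssim\tau_r^2$. It is independent of $e_r$. Consequently
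$$E\sum_re_r^21(|e_r|\le c_n)Q_r^*\lesssim nV(c_n),$$
$$E\Big\{\sum_re_r^21(|e_r|>c_n)Q_r^*\Big\}^{1/2}\lesssim E(|e|;|e|>c_n)\sum_r\tau_r=o(c_n).$$
Thus $\sum_re_r^2Q_r^*=O_p(c_n^2)=O_p(d_n^2)$. ∎

LEMMA 3.5. $\Lambda(k)=O_p(\tilde L_n(k))$.

PROOF. Since $e$ is nondegenerate, there is $c\in(0,1)$ such that $P(|e-w|\ge c|w|)\ge c$ for every real $w$. Writing $e_2-e_3=(e_2+w)-(e_3+w)$, we obtain, for all $w$ and all $y>0$,
$$4E\min\{e_1^2(e_2+w)^2,y^2\}\ge E\min\{e_1^2(e_2-e_3)^2,y^2\}\ge c^3V_2(y).\tag{3.5}$$

If $Y_t\in[0,y^2]$ is adapted to a filtration $\{\mathcal F_t\}$, then
$$\textstyle P\{\sum Y_t\le\frac12\sum E(Y_t|\mathcal F_{t-1})-\lambda y^2\}\le\exp(-\lambda).$$
This follows from $\exp(-v)\le1-v/2$ on $[0,1]$ and the resulting exponential supermartingale.

Let $\mathcal F_t=\sigma(e_r,r\le t)$, and apply this first to $Y_t=\min(e_t^2x_{t-h}^2,y^2)$. The conditional mean of $Y_t$ is a function of $x_{t-h}$. Apply the inequality again to these conditional means, with the filtration $\{\mathcal F_{t-h}\}$. By (3.5), outside an event of probability $2\exp(-\lambda)$,
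$$\textstyle\sum_{t\in T}e_t^2x_{t-h}^2\ge c^3NV_2(y)/16-2\lambda y^2 .$$

Take $y=d_nh^{-1/2}$ and $\lambda=h^{1/2}$. Since $d_nK^{-1/2}\to\infty$, Potter's bounds give $V_2(y)\gtrsim h^{-1/10}V_2(d_n)$ for all $h\le K$. For large $h_0$, the right side is therefore $\gtrsim d_n^2h^{-1/10}$ whenever $h_0\le h\le K$. It follows that $D(k)\gtrsim\nu k^{9/10}$ for $2h_0\le k\le K$, except with probability $2\sum_{h\ge h_0}\exp(-h^{1/2})$. This probability is small for large $h_0$. For $k<2h_0$, (A.4) gives $\beta_k>0$, so $\Lambda(k)\le2\beta_k$ for large $n$. ∎

PROPOSITION 3.1. *Each of $\ell_n(k)$ and $F(k)$ is $(1+o_p(1))\tilde L_n(k)$, and $\omega(k)=o_p(\tilde L_n(k))$.*

PROOF. We have $\max_k\nu k^{3/4}/\Lambda(k)\to0$, as is seen by using $\beta_k>0$ for bounded $k$ and the factor $k^{-3/20}$ for large $k$. By Lemmas 3.4 and 3.5, $U(k)=o_p(\tilde L_n(k))$. Since $\beta_K+\nu\le\Lambda(k)$, Lemmas 3.2, 3.3 and 3.5 give the bound for $\omega(k)$. Now use (2.5). ∎

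Condition (B.2) is needed only to evaluate $D(k)$.

PROPOSITION 3.2. *Under* (B.2), $D(k)=(1+o_p(1))k/n$.

PROOF. Write $e_t=e_t^{\rm I}+e_t^{\rm II}+e_t^{\rm III}$, the centred parts of $e_t$ on the sets $\{|e_t|\le n^{1/10}\}$, $\{n^{1/10}<|e_t|\le n^3\}$ and $\{|e_t|>n^3\}$. By (B.2), $V(n^{1/10})\sim V(c_n)\sim V(n^3)$. Hence
$$v:=\operatorname{Var}e^{\rm I}\sim V(c_n),\qquad\operatorname{Var}e^{\rm II}=o(v),\qquad E|e^{\rm III}|\lesssim n^{-3/2},$$
the last bound because $E|e|^{3/2}<\infty$.

Let $x^\mu$ and $z^\mu$ be formed from $e^\mu$, and put $D_{\lambda\mu}(k)=\sum_{t\in T}(e_t^\lambda)^2\|z_t^\mu(k)\|^2$. We have $c_n^4\sim n^2v^2$. By the triangle inequality for the array $(e_tz_t(k))_t$, it suffices to prove that $D_{\rm I,I}(k)=(1+o_p(1))knv^2$ and that the other eight terms are $o_p(knv^2)$.

(i) *Both indices are* I. The variables $e_t^{\rm I}$ and $z^{\rm I}_{t,h}$ are $O(n^{1/10})$. Put
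$$Y_h=\sum_{t\in T}\{(e_t^{\rm I})^2-v\}(z^{\rm I}_{t,h})^2+v\sum_{t\in T}\{(z^{\rm I}_{t,h})^2-v\}.$$
The first sum is a martingale with $L^2$ norm $O(n^{9/10})$. The second term has the same bound, as one sees by expanding the square and using $\|\varphi_h\|_1\lesssim1$. Thus
$$\max_k|D_{\rm I,I}(k)/k-Nv^2|\le\textstyle\sum_{h\le K}|Y_h|/h=O_p(n^{9/10}\log n)=o_p(nv^2).$$

(ii) *At least one index is* III. We have $D_{\lambda\mu}(k)\lesssim k\sum_{t\le n}(e_t^\lambda)^2\sum_{t\le n}(x_t^\mu)^2$. A factor with index III is $o_p(1)$, by its first absolute moment bound. A factor with index I or II is $O_p(nv)$. As $v\gtrsim1$, this suffices.

(iii) *The remaining three terms.* By the Schwarz inequality,
$$\max_k\frac{D_{\lambda\mu}(k)}k\lesssim M:=\max_{k\le K}\frac1k\sum_{h\le k}\sum_{l\ge0}|b_l|\sum_{t\in T}(e_t^\lambda)^2(e^\mu_{t-h-l})^2 .$$
Colour the integers at random with two colours. Let $M'$ be the corresponding maximum when only the terms with $t$ of the first colour and $t-h-l$ of the second are kept. Fix the innovations and a $k$ that attains $M$. The retained sum for this $k$ is at most $M$ and has mean $M/4$. Hence $M'\ge M/8$ with conditional probability at least $1/7$.

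For a fixed colouring, $M'$ is stochastically smaller than the version of $M$ in which $e^\mu$ comes from an independent copy of the sequence. In that version the summands are stationary in $h$. The maximal ergodic theorem therefore yields
$$P(M>y)\le56\,\|b\|_1N\operatorname{Var}(e^\lambda)\operatorname{Var}(e^\mu)/y .$$
One of the two variances is $o(v)$ and the other is $O(v)$, so $M=o_p(nv^2)$. ∎

Propositions 3.1 and 3.2 give the following theorem.

THEOREM 3.1. *Assume* (A.1)–(A.4) *and* (B.2). *Then $\max_{k\le K}|\ell_n(k)/L_n(k)-1|\to0$ in probability. In particular, for every selection $\tilde k\le K$ and every $\varepsilon>0$,*
$$P\{\ell_n(\tilde k)\ge(1-\varepsilon)L_n(k_n^*)\}\to1 .$$

**4. Asymptotically efficient selections.** It remains to control the linear term in (2.6). As in Shibata's proof, only its increments matter. Let $k^\circ$ minimize $\Lambda$ on $[1,K]$, and let $I(k)$ be the set of $h$ with $\min(k,k^\circ)<h\le\max(k,k^\circ)$.

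LEMMA 4.1. $\sum_{h\in I(k)}\theta_h\xi_h=o_p(\Lambda(k))$.

PROOF. The map $(\alpha_h)\mapsto\sum\alpha_h\varphi_h$ is bounded on $\ell^1$ and on $\ell^2$, hence on $\ell^p$ by the Riesz–Thorin theorem. So (3.3) with $i=0$ gives
$$\textstyle E|\sum_{h\in J}\theta_h\xi_h|^p\lesssim\nu^{p/2}\sum_{h\in J}|\theta_h|^p .$$

Let $m$ be a power of 2 with $m\nu\ge\Lambda(k^\circ)$. Let $k_-$ and $k_+$ be the least and greatest $k\le K$ with $\Lambda(k)\le m\nu$. For each such $k$, the set $I(k)$ lies in $I=(k_-,k_+]$. Moreover $|I|\le m^{10/9}$ and $\sum_{h\in I}\theta_h^2\le\beta_{k_-}\le m\nu$. Lemma 3.1(ii) and Hölder's inequality give
$$E\max_{\Lambda(k)\le m\nu}\Big|\sum_{h\in I(k)}\theta_h\xi_h\Big|\lesssim\log(2m)\,\nu^{1/2}m^{5/27}(m\nu)^{1/2}\lesssim\nu m^{3/4}.$$
Divide by $m\nu/2$ and sum over $m$. The result is $O\{(\Lambda(k^\circ)/\nu)^{-1/4}\}$, and $\Lambda(k^\circ)/\nu\to\infty$ by (A.4). ∎

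PROPOSITION 4.1. *We have*
$$\mathrm{RSS}(k)/c_n^2=\mathrm{const}+\beta_k-D(k)+o_p(\tilde L_n(k)),\tag{4.1}$$
$$S_n(k)/c_n^2=\mathrm{const}+\beta_k-D(k)+2k/n+o_p(\tilde L_n(k)+k/n).\tag{4.2}$$

PROOF. In (2.6), absorb $2\sum_{k^\circ<h\le K}\theta_h\xi_h$ into the constant. Lemmas 3.5 and 4.1 and Proposition 3.1 then give (4.1). By (2.7) and Lemma 3.2,
$$\mathrm{RSS}(k)/c_n^2=1+o_p(1)+O_p(\ell_n(k)^{1/2}+\ell_n(k)).$$
Multiplying by $\rho_n(k)$ and using $K/n\to0$, we get $2k/n+o_p(k/n+\ell_n(k))$. This proves (4.2). ∎

THEOREM 4.1 (*Efficiency of AIC and its variants*). *Assume* (A.1)–(A.4) *and* (B.2). *Then, for every criterion* (2.2), *$\hat k$ is asymptotically efficient and $\ell_n(\hat k)/L_n(k_n^*)\to1$ in probability. In particular, this holds whenever the innovations have finite variance.*

PROOF. By Proposition 3.2 and (4.2), $S_n(k)/c_n^2=\mathrm{const}+(1+o_p(1))L_n(k)$. The inequality $S_n(\hat k)\le S_n(k_n^*)$ thus gives $L_n(\hat k)/L_n(k_n^*)\to1$ in probability. Theorem 3.1 completes the proof. ∎

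Formula (4.1) shows that the appropriate penalty is in general the random quantity $2D(k)$. Cross-validation estimates it automatically.

THEOREM 4.2 (*Efficiency of cross-validation*). *Assume* (A.1)–(A.4) *and* (B.1). *Then $\hat k_{\rm CV}$ is asymptotically efficient.*

PROOF. By Lemma 3.2, $H_t(k)=(1+o_p(1))\|z_t(k)\|^2/c_n^2$ and $H_t(k)=o_p(1)$, uniformly in $t$ and $k$. Hence
$$\mathrm{CV}_n(k)=\mathrm{RSS}(k)+(2+o_p(1))\,c_n^2\hat D(k),\qquad\hat D(k)=c_n^{-4}\sum_{t\in T}\hat e_t(k)^2\|z_t(k)\|^2 .$$
Since $\hat e_t(k)=e_t+g[t]-z_t(K)'\Delta_k$, we have
$$|\hat D(k)^{1/2}-D(k)^{1/2}|\le c_n^{-2}\Big\{\sum_tg[t]^2\|z_t(K)\|^2\Big\}^{1/2}+c_n^{-2}\max_t\|z_t(K)\|\,\|Z\Delta_k\| .$$
The first term is $o_p(\tilde L_n(k)^{1/2})$ by Lemmas 3.3 and 3.5. The second is $o_p(\ell_n(k)^{1/2})$ by Lemma 3.2. Thus $\hat D(k)=D(k)+o_p(\tilde L_n(k))$. By (4.1) and Proposition 3.1,
$$\mathrm{CV}_n(k)/c_n^2=\mathrm{const}+(1+o_p(1))\,\ell_n(k),$$
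and the theorem follows. ∎

EXAMPLE 4.1. Let $e$ have Student's distribution on two degrees of freedom, $x_t=e_t+e_{t-1}/2$ and $K=\lfloor n^{1/3}\rfloor$. Then $P(|e|>y)\sim y^{-2}$, $V(y)\sim2\log y$, $c_n^2\sim n\log n$ and $\beta_k\lesssim4^{-k}$. Theorem 4.2 applies. For every criterion (2.2), however,
$$\liminf_nP\{\ell_n(\hat k)>n^{1/7}\min_k\ell_n(k)\}>0 .\tag{4.3}$$

To prove this, put $y_h=C_0(hn)^{1/2}\log n$. For $t\in T$ and $n^{1/6}\le h\le K$, consider the events
$$n^{2/5}\le|e_{t-h}|\le n^{1/2},\qquad y_h/|e_{t-h}|\le|e_t|\le n^{1/3}.$$
The ratio $y_h/|e_{t-h}|$ tends to infinity and is $o(n^{1/3})$, uniformly. So each event has probability asymptotic to $(\log n)/(5y_h^2)$, and the number $M$ of events that occur satisfies $EM\to1/(30C_0^2)$.

Two distinct events are independent, or incompatible, or share one innovation in the same role. Given that shared innovation, the expected number of further events involving it in this role is $\lesssim\sum_hn/y_h^2=O(1/\log n)$. Thus $EM^2\le(EM)^2+(1+o(1))EM$, and $P(M>0)$ is bounded away from 0.

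With probability tending to 1, no two consecutive members of $e_0,\dots,e_n$ both exceed $n^{1/3}$ in modulus. On any of the above events we then have $|x_{t-h}|\ge|e_{t-h}|/2$, so that $D(h)\ge4h/n$ if $C_0$ is large. By (4.2), the criterion at $h$ is at most $\mathrm{const}-(2-o_p(1))h/n$. At $\hat k$ it is at least $\mathrm{const}-(1+o_p(1))\ell_n(\hat k)$. Hence $\ell_n(\hat k)\ge(2-o_p(1))n^{-5/6}$ on this event. On the other hand, (3.3) and Proposition 3.1 give $\ell_n(\lceil\log n\rceil)=O_p(n^{-1}\log^2n)$. This proves (4.3).

**5. Necessity of the condition.** In this section we assume (A.1) and (A.3), and suppose that (B.2) fails. We do not assume (B.1). The idea is that along some sample sizes, fewer than $n^{1/2}$ large innovations carry a fixed share of the sum of squares. The estimation variance then falls below the value presumed by the penalty.

Let $W=\{1-\lceil n^{1/4}\rceil,\dots,n\}$. For a level $y$ put
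$$\mu=E(e\mid|e|\le y),\quad v=E(e^2\mid|e|\le y),\quad Q=\sum_{t\in W}e_t^21(|e_t|>y),\quad s=nv+Q .$$

LEMMA 5.1. *There are $\delta\in(0,1/4)$, $\varepsilon>0$, an infinite sequence of values of $n$, and levels $y=y_n\to\infty$, along which*
$$nP(|e|>y)\le n^{1/2-\varepsilon},\qquad P(Q\ge\delta s,\ n\mu^2\le n^{-1/2-\varepsilon}s)\to1,$$
*and $\sum_{t\in W}e_t^2/s\to1$ in probability.*

PROOF. Let $\gamma=\limsup_{w\to\infty}\log V(w)/\log w$. Then $0\le\gamma\le1$, since $V(w)\le wE|e|$. Fix a small $\eta>0$. Summation over dyadic intervals and $Ee=0$ give
$$V(w)=O(w^{\gamma+\eta}),\qquad P(|e|>w)=O(w^{\gamma+\eta-2}),\qquad E(e;|e|\le w)=O(w^{\gamma+\eta-1}).$$

CASE I. $\gamma=0$. As (B.2) fails and $(5/4)^4>2$, there are $\delta\in(0,1/4)$ and arbitrarily large $y$ with $V(y^{5/4})\ge(1+3\delta)V(y)$. Take $n=\lceil y^3\rceil$. For $w=y$ and $w=y^{5/4}$, Chebyshev's inequality gives
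$$\textstyle\sum_{t\in W}e_t^21(|e_t|\le w)=(1+o_p(1))nV(w),$$
because $w^2/n\to0$. Hence $\sum_We_t^2/s\to1$ in probability and $Q\ge(3\delta-o_p(1))nv$. Also $nP(|e|>y)=O(n^{(1+\eta)/3})$ and $n\mu^2/s\le\mu^2/v=O(n^{-2(1-\eta)/3})$.

CASE II. $\gamma>0$. There are arbitrarily large $w$ with $P(|e|>w)\ge w^{\gamma-\eta-2}$, since otherwise $V(w)=O(w^{\gamma-\eta})$. Take $n=\lceil w^{2-\gamma+2\eta}\rceil$ and $y=w^{3/4}$. Then $nP(|e|>w)\to\infty$, so $P(Q\ge w^2)\to1$. On the other hand, $nv=O(w^{2-\gamma/4+3\eta})=o(w^2)$. Thus $Q/s$ and $\sum_We_t^2/s$ tend to 1 in probability. Finally,
$$n^{1/2}P(|e|>y)=O(w^{-1/4+2\eta}),\qquad n^{3/2}\mu^2/w^2=O(w^{-1/2+5\eta}).$$
In both cases all the assertions follow. ∎

From now on $n$ runs through this sequence, $s$ is as above, and $\alpha=\delta^2/5$. Let $\mathcal A$ be the open subset of $\ell^1$ defined by (A.2).

Fix $a^\circ\in\mathcal A$ of finite order at most $m_0$, where $m_0\ge1$, and let $A^\circ$ be its polynomial. Put $m=\min(K,\lfloor\log n\rfloor)$, and define $a^{(n)}$ by
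$$A_n(z)=A^\circ(z)+\kappa z^mA^\circ(1/z),\qquad\kappa^2/(1-\kappa^2)=m/n .$$
Then $a^{(n)}\to a^\circ$ in $\ell^1$. This formula is one step of the Durbin–Levinson recursion, with reflection coefficient $\kappa$ at lag $m$. For $a=a^{(n)}$ and large $n$ we therefore have $a(k)=a^\circ(k)$ for $k<m$, and
$$\beta_k=\theta_m^2=m/n\quad(m_0\le k<m),\qquad\beta_k=0\quad(k\ge m).\tag{5.1}$$
In particular $\mathbf u=0$, and the bounds following (2.3) hold uniformly in $n$.

LEMMA 5.2. *For $a=a^{(n)}$, we have $\|G-I\|\to0$ and $\|\mathbf e\|^2/s\to1$ in probability. Moreover $\|\xi^{(m_0)}\|+|\xi_m|=O_p(n^{-1/2})$, and for large $n$,*
$$P\{\|\xi^{(m)}\|^2\le(1-2\alpha)m/n\}\ge2\alpha .$$

PROOF. For large $n$, $|A_n(z)|$ is bounded away from 0 on $|z|\le1+1/m$. Hence $|b_j|\le C(1+1/m)^{-j}$. Put $J=K+\lceil n^{1/4}\rceil=o(n^{1/2})$. For $h\le K$, the coordinates of $\varphi_h$ beyond the $J$th have absolute sum $O(n^{-10})$. Deleting them changes $Z$ by $O_p(n^{-8})$ in norm, which is negligible since $s\gtrsim n$. We may therefore work with
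$$C_{ij}=\sum_{t\in T}e_{t-i}e_{t-j},\qquad0\le i,j\le J,$$
which involve only indices in $W$.

Each $C_{ii}$ differs from $\sum_We_t^2$ by at most the sum of the first $J$ and last $J$ squares. By exchangeability, the expected share of these squares in the total is $O(J/n)$. Thus $\max_i|C_{ii}/s-1|\to0$ in probability.

Let $\mathcal G$ be generated by the variables $e_t1(|e_t|>y)$, $t\in W$. Write $e_t=\bar e_t+\tilde e_t$, where $\bar e_t=e_t$ if $|e_t|>y$ and $\bar e_t=\mu$ otherwise. Given $\mathcal G$, the $\tilde e_t$ are independent with mean 0 and variance at most $v$. Put $\bar e_t=0$ outside $W$, and define
$$Y_h=\sum_r|\bar e_r\bar e_{r-h}|,\qquad Y=\sum_{h=1}^{2J}Y_h .$$
By Lemma 5.1, $Y_0\le Q+|W|\mu^2=Q+o_p(s)$. The number $B$ of $t\in W$ with $|e_t|>y$ is $O_p(n^{1/2-\varepsilon})$. Given the unordered sample, the mean of each $Y_h$ with $h\ge1$ is at most
$$\Big(\sum_r|\bar e_r|\Big)^2\Big/(|W|-1)\lesssim n\mu^2+BQ/n=O_p(n^{-1/2-\varepsilon}s).\tag{5.2}$$
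In particular $Y=o_p(s)$.

For $i\ne j$ write $C_{ij}=\sum_{t\in T}\bar e_{t-i}\bar e_{t-j}+\tilde C_{ij}$. The matrix of the first parts has norm at most $2Y$. For the second parts,
$$E(\tilde C_{ij}^2|\mathcal G)\lesssim nv^2+vY_0=O_p(s^2/n),$$
so their Frobenius norm is $O_p(Js/n^{1/2})=o_p(s)$. Hence $\|(C_{ij})/s-I\|\to0$ in probability. The first two assertions follow.

Up to the negligible error, $s\xi_h=\sum_{j\le J}\varphi_{h,j}C_{0j}$. By (5.2) and $m\le\log n$, the products $\bar e\bar e$ contribute a vector of norm $o_p(s/n^{1/2})$ to $s\xi^{(m)}$. What remains of $s\xi_h$ is
$$M_h=\sum_{t\in T}\sum_{j\le J}\varphi_{h,j}\tilde e_t\tilde e_{t-j}+\sum_r\tilde e_r\sum_{j\le J}\varphi_{h,j}\{\bar e_{r-j}1(r\in T)+\bar e_{r+j}1(r+j\in T)\}.$$
The two sums are conditionally orthogonal. The first has conditional second moment at most $nv^2$. For the second, put $\chi_j=|\varphi_{h,|j|}|$ for $0<|j|\le J$, so that $\sum\chi_j^2\le2$. Its conditional second moment is at most
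$$v\sum_{j,j'}\chi_j\chi_{j'}Y_{|j-j'|}\le2v(Y_0+2Y).$$
Since $n(nv^2+2vQ)=s^2-Q^2$ and $nv\le s$, we obtain, uniformly in $h\le m$,
$$E(M_h^2|\mathcal G)\le\{s^2-Q^2+o_p(s^2)\}/n\le(1-5\alpha+o_p(1))s^2/n .$$
This gives the third assertion. By the conditional Markov inequality, $\sum_{h\le m}M_h^2/s^2\le(1-3\alpha)m/n$ with probability at least $2\alpha/(1-3\alpha)-o(1)$. This gives the last assertion. ∎

THEOREM 5.1. *Assume* (A.1) *and* (A.3), *and suppose that* (B.2) *fails. There is $\alpha>0$, depending only on the law of $e$, with the following property. For each criterion* (2.2) *there is a dense $G_\delta$ subset of $\mathcal A$ whose members satisfy* (A.4) *and*
$$\limsup_nP\{\ell_n(\hat k)>(1+\alpha)\min_k\ell_n(k)\}\ge\alpha .$$

PROOF. First let $a=a^{(n)}$, and let $\hat k$ be any minimizer of $S_n$. We claim that
$$\ell_n(\hat k)\ge(1-o_p(1))m/n.\tag{5.3}$$
If $\hat k<m$, this follows from (5.1). For $k\ge m$, Lemmas 2.1 and 5.2 give $\ell_n(k)=(1+o_p(1))\|\xi^{(k)}\|^2$. Since $\theta_m\xi_m=O_p(m^{1/2}/n)$ and $m\to\infty$, they also give
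$$\{\mathrm{RSS}(m_0)-\mathrm{RSS}(k)\}/s=(1+o_p(1))\{m/n+\ell_n(k)\},\qquad\mathrm{RSS}(m_0)/s=1+o_p(1).$$
If $\hat k\ge m$, the inequality $S_n(\hat k)\le S_n(m_0)$ implies
$$\frac{\mathrm{RSS}(m_0)-\mathrm{RSS}(\hat k)}s\ge\frac{\rho_n(\hat k)-\rho_n(m_0)}{1+\rho_n(\hat k)}\cdot\frac{\mathrm{RSS}(m_0)}s\ge(2-o_p(1))\frac mn .$$
This proves (5.3).

Let $\mathcal E_n$ be the event that the design has full rank and that every minimizer $k$ of $S_n$ satisfies $\ell_n(k)>(1+\alpha)\min_j\ell_n(j)$. By Lemma 5.2, $\ell_n(m)\le(1-2\alpha+o_p(1))m/n$ on an event of probability at least $2\alpha$. Together with (5.3), this gives $P_{a^{(n)}}(\mathcal E_n)>\alpha$ for all large $n$ in our sequence.

For fixed $n$, the event $\mathcal E_n$ is an open condition on $(x_1,\dots,x_n,a)$. Inversion is continuous in the Wiener algebra, so $(x_1,\dots,x_n)$ depends continuously on $a\in\mathcal A$ in $L^1$. Hence $a\mapsto P_a(\mathcal E_n)$ is lower semicontinuous, and the sets
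$$O_i=\textstyle\bigcup_{n\ge i}\{a\in\mathcal A:P_a(\mathcal E_n)>\alpha\}$$
are open. They are dense, because the sequences $a^\circ$ of finite order are dense and $a^{(n)}\to a^\circ$. The sequences of infinite order also form a dense $G_\delta$ set. By Baire's theorem, its intersection with $\bigcap_iO_i$ has the required properties. ∎

COROLLARY 5.1. *Assume* (A.1) *and* (A.3), *and fix a criterion* (2.2). *The following are equivalent.*

(i) *$V(y^2)/V(y)\to1$ as $y\to\infty$.*

(ii) *For every $a$ satisfying* (A.2) *and* (A.4), *both $\min_k\ell_n(k)/L_n(k_n^*)$ and $\ell_n(\hat k)/L_n(k_n^*)$ tend to 1 in probability.*

(iii) *For every such $a$, the selection $\hat k$ is asymptotically efficient.*

PROOF. Theorems 3.1 and 4.1 show that (i) implies (ii). Clearly (ii) implies (iii). By Theorem 5.1, (iii) implies (i). ∎

**6. Remarks.** Statement (ii) of Corollary 5.1 combines the conclusions of Theorems 3.2 and 4.1 of Shibata (1980). Within the laws satisfying (A.1), normality in that pair of theorems can therefore be replaced by (B.2), and by no weaker condition.

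Theorem 5.1 asserts failure for a residual set of coefficient sequences, not for each of them. Example 4.1 shows that failure can already occur for a first order moving average. We do not know whether (B.1) is necessary for the efficiency of cross-validation.

Our results concern independent innovations, convergence in probability and Shibata's loss. They do not include the same-realization results of Ing and Wei (2005), or the dependent innovations and rates of Jirak and Köstenberger (2024).
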